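# The Complexity of Maximum Expected Utility Decoding for Binary Sequence Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a binary label sequence of maximum expected utility under a Markov or hidden Markov model. The utility is any rational confusion-matrix metric that rewards true positives and has a subtraction-free denominator. For independent labels, sorting solves the problem for all such metrics. For dependent labels and a prescribed number of predicted positives, we show that one second derivative of the metric decides among three possibilities. The problem is polynomial; or it is NP-hard with a fully polynomial approximation scheme; or it has a quasi-polynomial scheme but, under the Exponential Time Hypothesis, no fully polynomial one. The classification extends to unconstrained decoding under a regularity condition. For the Jaccard index on a first-order chain, we show under the same hypothesis that additive accuracy $\varepsilon$ costs time $2^{\Theta(\log^3(1/\varepsilon))}$, up to polynomial factors.

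## 1 Introduction

### 1.1 Motivation and Scope

A sequence labeler that will be judged by some metric should output the hypothesis with the largest expected value of that metric. Jansche (2007) showed that for Markov models of any fixed order, the expected utility of a *given* hypothesis can be evaluated efficiently for many utilities. His method for *finding* the best hypothesis needs independent labels and treats the F-score.

Each restriction has since been removed on its own. With independent labels, the ranking principle of Lewis (1995) holds for every metric that increases with the true positives (Natarajan et al., 2015). With the F-score, independence is unnecessary (Dembczyński et al., 2011; Waegeman et al., 2014). When both restrictions are dropped, as for the Jaccard index under a conditional random field, decoders have relied on approximate objectives or candidate lists (Nowozin, 2014; Ahmed et al., 2015).

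This paper determines for which confusion-matrix metrics efficient evaluation is matched by efficient decoding. The answer depends on the curvature of the metric in the number of true positives. Zero curvature permits exact decoding, polynomial curvature permits fully polynomial approximation, and any other curvature permits neither.

### 1.2 Background and Notation

For a hypothesis $z\in\{0,1\}^n$ and a gold sequence $y\in\{0,1\}^n$, put $A=z\cdot y$, $P=z\cdot z$ and $T=y\cdot y$. Their *confusion vector* is
$$(\mathit{TP},\mathit{FP},\mathit{FN},\mathit{TN})=(A,\ P-A,\ T-A,\ n-P-T+A).$$

A *metric* is a function $U$ of the confusion vector with two properties.

1. $U=N/D$, where $N$ and $D$ are coprime homogeneous polynomials of equal degree with integer coefficients, and the coefficients of $D$ are nonnegative. Where $D=0$, $U$ takes a fixed rational value.
2. For fixed $P,T,n$, the value of $U$ is strictly increasing in the integer $A$.

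The second property is the TP monotonicity of Natarajan et al. (2015). The values of $U$ are ratios of polynomially bounded integers. So there is an integer $K=n^{O(1)}$ such that $|U|\le K$, and raising $A$ by one raises $U$ by an amount in $[1/K,K]$.

A *$d$-state model* consists of an initial distribution on $d$ states and, for each position $i$, rational probabilities $\Pr(y_i,q_i\mid q_{i-1})$ for the next label and state. A Markov model of order $r$ is a $2^r$-state model. The posterior of a binary linear-chain conditional random field is a Markov model of order one.

### 1.3 Three Types of Metrics

Regard $U$ as a rational function of $A,T,P,n$, and write $U''=\partial^2U/\partial A^2$. We say that $U$ has

- *type I* if $U''=0$;
- *type II* if $U''$ is a nonzero polynomial in $A$ and $T$, with coefficients rational in $P$ and $n$;
- *type III* otherwise.

Differentiation cannot remove a pole in $A$, so $U$ has type III whenever $D$ involves $A$.

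| Type | Examples |
|---|---|
| I | accuracy, balanced accuracy, precision, recall, $F_\beta$, Cohen's kappa |
| II | squared accuracy, precision times negative predictive value |
| III | Jaccard index, Rogers–Tanimoto index, Yule's Q, the product and the harmonic mean of sensitivity and specificity |

## 2 Maximum Expected Utility Inference

### 2.1 Problem Statement

Write $f(z)=\mathrm E[U(z,\cdot)]$. The *decoding problem* is to find
$$\operatorname*{argmax}_{z\in\{0,1\}^n} f(z).\tag{1}$$
Let $S_m$ be the set of hypotheses with exactly $m$ ones. Following Jansche (2007), the *inner problem* is to find
$$\operatorname*{argmax}_{z\in S_m} f(z).\tag{2}$$
This is also the problem faced when the number of predicted positives is budgeted. A forward pass over states and counts evaluates $f(z)$ in polynomial time. Hence any algorithm for (2), exact or approximate, yields one for (1) by trying every $m$.

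A hypothesis is *$\varepsilon$-optimal* if its value is within an additive $\varepsilon$ of the maximum. A *fully polynomial scheme* finds one in time polynomial in the input size and $1/\varepsilon$. The metric $U$ and the number of states $d$ are fixed. Time bounds omit a factor polynomial in the input size. The Exponential Time Hypothesis (ETH) states that 3-SAT requires deterministic time exponential in the number of variables.

### 2.2 Inner Maximization

**Theorem 1.** *For every metric $U$, the following holds for problem (2) on $d$-state models.*

1. *If $U$ has type I, an optimal hypothesis can be found in polynomial time.*
2. *If $U$ has type II, there is a fully polynomial scheme. Exact maximization is NP-hard for Markov models of order two.*
3. *If $U$ has type III, an $\varepsilon$-optimal hypothesis can be found in time $2^{O(\log^{10}(n/\varepsilon))}$. For Markov models of order two, exact maximization is NP-hard, and under ETH there is no fully polynomial scheme.*

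Part 1 is the argument of Dembczyński et al. (2011). The other two parts show that, unless P = NP, that argument already covers every metric for which (2) is tractable. The algorithms appear in Section 3, and the lower bounds are proved in Appendix A.

The lower bounds use sequences made of blocks, each of which occasionally emits a run of unexpected labels. The decisions in two blocks interact through a Hankel matrix of second differences of $U$. If this matrix is nonzero, we can encode one subset sum equation. If its rank is large, we can encode many equations at once, each with short numbers, so that only low accuracy is needed. The rank is unbounded for type III.

### 2.3 Outer Maximization

Hardness of (2) does not always pass to (1). The type II metric $(\mathit{TP}+\mathit{TN})/n+\mathit{TP}^2/n^2$ makes $f$ a quadratic polynomial with nonnegative cross terms. Such a polynomial can be maximized by a minimum cut (Picard and Ratliff, 1975). Some further condition is therefore needed.

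Call a metric *regular* if

- (a) correcting an error in $z$ never lowers $U$;
- (b) for fixed $T$ and $n$, $U$ is quasi-concave in $(\mathit{TP},\mathit{FP})$ on the real region where all four counts are positive;
- (c) at some vector $(\rho,0,0,1-\rho)$ with $0<\rho<1$, we have $D>0$, both kinds of correction have positive directional derivative, and $U''\ne0$ unless $U$ has type I.

**Theorem 2.** *For regular metrics, the lower bounds of Theorem 1 hold for problem (1) on six-state models.*

The proof is in Appendix B. The product and the harmonic mean of sensitivity and specificity are regular.

So is every linear-fractional metric satisfying (a) and the first two requirements of (c). Such a metric is quasi-concave, and $U''=-2U'D'/D$, where primes denote derivatives in $A$. Its decoding problem is therefore polynomial if $D$ is free of $A$, and has all the hardness of type III otherwise. For example, unless P = NP, the Tversky index $\mathit{TP}/(\mathit{TP}+\alpha \mathit{FP}+\beta \mathit{FN})$ with rational $\alpha,\beta>0$ is tractable exactly when $\alpha+\beta=1$, that is, when it is an F-score.

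### 2.4 The Jaccard Index

The Jaccard index, or intersection over union, is $J=A/(P+T-A)$. It equals $F_1/(2-F_1)$, so it ranks hypotheses against a known $y$ exactly as the F-score does. Its decoding complexity is nevertheless different, and we can determine it sharply, already at order one.

**Theorem 3.** *For the Jaccard index, an $\varepsilon$-optimal solution of (1) or (2) on $d$-state models can be found in time $n^{O(1)}2^{O(\log^3(1/\varepsilon))}$. For Markov models of order one, both problems are NP-hard, and under ETH neither can be solved to accuracy $\varepsilon$ in time $n^{O(1)}2^{o(\log^3(1/\varepsilon))}$.*

The algorithm is in Section 4 and the lower bound is in Appendix C.

The hard models contain zero probabilities, but these are inessential. Mixing each conditional distribution with the uniform one at weight $\varepsilon/(8nK)$ changes $f$ by at most $\varepsilon/4$. The lower bounds thus apply to conditional random fields with finite weights.

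## 3 Computing Near-Optimal Hypotheses

### 3.1 Separating the Affine Part

Fix $m$ with $0<m<n$, the other cases being trivial. Suppose $U$ has type I or II. Then $D$ does not involve $A$. It is positive at real points with four positive counts, so it is positive whenever $0<T<n$.

Expand $N/D$ in powers of $A$. The coefficients of $A^2,A^3,\dots$ are polynomials in $T$ whose denominators divide $D$. Thus on $S_m$
$$U=\alpha(T)+\beta(T)A+Q(A,T),$$
where $Q$ is a polynomial of bounded degree. Its coefficients and the values $\beta(T)$ have magnitude $n^{O(1)}$. For $T\in\{0,n\}$ the value of $A$ is determined, so $\alpha$ absorbs these cases. Taking expectations gives
$$f(z)=\mathrm E[\alpha(T)]+\sum_i z_i\gamma_i+\mathrm E[Q(A,T)],\qquad \gamma_i=\mathrm E[y_i\,\beta(T)].\tag{3}$$
Each $\gamma_i$ is computed by a forward pass. For type I we have $Q=0$, and selecting the $m$ largest $\gamma_i$ is optimal.

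### 3.2 Trimming Prefixes

For the other types we trim a set of prefixes, as in the knapsack scheme of Ibarra and Kim (1975). Suppose every prefix $u$ has a computable *signature* $\mathrm{sig}(u)\in[-B,B]^R$, where $B\ge1$, such that
$$|f(uv)-f(u'v)|\le B\,\|\mathrm{sig}(u)-\mathrm{sig}(u')\|_\infty+\frac{\varepsilon}{2n}\qquad\text{whenever } uv,\ u'v\in S_m.\tag{4}$$

**Algorithm 1** Decoding by Signatures.

```
1: Z ← {empty string}
2: for i ← 1 to n do
3:     Z ← {u0, u1 : u ∈ Z}
4:     group Z by the number of ones and by the grid cube
       of side ε/(2nB) that contains sig(u)
5:     keep one string from each group
6: return the member of Z ∩ S_m with the largest f
```

**Lemma 1.** *Algorithm 1 returns an $\varepsilon$-optimal member of $S_m$ and examines $(nB/\varepsilon)^{O(R)}$ strings.*

*Proof.* By (4), replacing a prefix by the representative of its group costs at most $\varepsilon/n$. So after step $i$, some retained prefix has a completion in $S_m$ within $i\varepsilon/n$ of the optimum. Counting the groups gives the second claim. □

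### 3.3 Signatures

Let $u$ have length $i$. Given the state $q_i$, the remaining labels are independent of the first $i$ labels, and their distribution does not depend on $u$.

*Type II.* Let $A_i,T_i$ be the counts on the first $i$ positions. The signature consists of $\sum_{j\le i}u_j\gamma_j$ and the moments $\mathrm E[A_i^aT_i^b\,\mathbf 1\{q_i=q\}]$, for all states $q$ and all $a+b\le\deg Q$. By (3) and the binomial theorem, $f(uv)$ is an affine function of this signature with coefficients of magnitude $n^{O(1)}$. So (4) holds with $R=O(1)$ and $B=n^{O(1)}$.

*Type III.* Split $\{0,\dots,n\}$ into $O(\log n)$ intervals, each with maximum at most $2^{1/\deg D}$ times its minimum. This splits the possible confusion vectors $c$ of the prefix into $O(\log^4 n)$ boxes.

Fix a box with upper corner $\bar c$, and a confusion vector $c'$ of the suffix. Put $\bar D=D(\bar c+c')$. Since $D$ is homogeneous with nonnegative coefficients, $\bar D/2\le D(c+c')\le\bar D$ throughout the box. If $\bar D=0$, then $U(c+c')$ is constant there. Otherwise it is within $K2^{-h}$ of
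$$\frac{N(c+c')}{\bar D}\sum_{j<h}\Big(1-\frac{D(c+c')}{\bar D}\Big)^j .$$
This is a polynomial in $c$ of degree $O(h)$, with coefficients of magnitude $n^{O(h)}$.

Choose $h=O(\log(n/\varepsilon))$ with $K2^{-h}\le\varepsilon/(4n)$. The signature consists of the moments of $c$ up to that degree, restricted to each box and each state. These are obtained from the forward distribution of $(c,q_i)$. Then (4) holds with $R=O(\log^8(n/\varepsilon))$ and $\log B=O(\log^2(n/\varepsilon))$.

Lemma 1 now gives the remaining upper bounds of Theorem 1.

## 4 Faster Decoding for the Jaccard Index

Fix $m\ge1$ and $\varepsilon\le1/3$. On $S_m$ we have $J=(A/m)/(1+\mathit{FN}/m)$. We first replace this by a short sum of exponentials, using a standard quadrature (see Beylkin and Monzón, 2010).

Put $h=1/\ln(1/\varepsilon)$ and $t_j=e^{jh}$. Poisson summation gives, uniformly in $x>0$,
$$h\sum_{j\in\mathbb Z}t_jx\,e^{-t_jx}=\sum_{l\in\mathbb Z}\Gamma(1-2\pi il/h)\,x^{2\pi il/h}=1+O(\varepsilon),$$
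because $|\Gamma(1+is)|^2=\pi s/\sinh \pi s$. Divide by $x$ and let $x\ge1$. The terms with $t_j<\varepsilon$ or $t_j>\theta:=2\ln(1/\varepsilon)$ then sum to $O(\varepsilon)$, and only $O(\log^2(1/\varepsilon))$ terms remain.

Also $A/m=(1-e^{-\varepsilon A/m})/\varepsilon+O(\varepsilon)$. Multiplying and reindexing, we get
$$J=\sum_{j=1}^{R}c_j\,e^{-(\alpha_jA+t_j\mathit{FN})/m}+O(\varepsilon),\tag{5}$$
with $R=O(\log^2(1/\varepsilon))$, $\ 0\le\alpha_j,t_j\le\theta$, and $\sum_j|c_j|=O(1/\varepsilon)$.

For a partial hypothesis $u$ on an interval $I$, define the nonnegative $d\times d$ matrices
$$M_j(u)_{q,q'}=\mathrm E\big[e^{-(\alpha_jA_I+t_j\mathit{FN}_I)/m}\,\mathbf 1\{\text{state after }I\text{ is }q'\}\ \big|\ \text{state before }I\text{ is }q\big].$$
These matrices multiply under concatenation. If $u$ has $p$ ones, each entry is within a factor $e^{\pm\theta p/m}$ of the same entry for the all-zero string on $I$. Call the logarithms of these ratios, taken over the nonzero entries, the *profile* of $u$. Let $\eta=\varepsilon^2/(\theta\lceil\log_2 n\rceil)$.

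**Algorithm 2** Candidates for the Jaccard Index.

```
def candidates(I):
    if I is a single position then return {0, 1}
    split I into halves I1, I2
    Z ← concatenations of candidates(I1) and candidates(I2)
        that have at most m ones
    group Z by the number p of ones and, if p > 0, by the
        profile rounded to multiples of ηθp/m
    return one string from each group
```

We claim that at recursion height $g$, every string with $p$ ones has a retained counterpart with $p$ ones whose matrix entries agree with its own within a factor $e^{\pm g\eta\theta p/m}$. Indeed, if the halves have $p_1$ and $p_2$ ones, their errors contribute $(g-1)\eta\theta(p_1+p_2)/m$ to the exponent, since the matrices are nonnegative. Grouping adds $\eta\theta p/m$. Computing profiles only to within the grid width affects constants only.

At the root, each exponential in (5) has expectation in $[0,1]$, and passing to the counterpart changes it by $O(\varepsilon^2)$. So the best retained member of $S_m$ is $O(\varepsilon)$-optimal.

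For each interval and each $p$ there are $O(1/\eta)^{Rd^2}$ groups. The logarithm of this number is
$$O\big(\log^2(1/\varepsilon)\,(\log(1/\varepsilon)+\log\log n)\big)=O\big(\log^3(1/\varepsilon)+(\log\log n)^3\big).$$
Since $2^{O((\log\log n)^3)}=n^{o(1)}$, rescaling $\varepsilon$ proves the upper bound of Theorem 3.

## 5 Conclusion and Related Work

We have classified the inner maximization problem for all metrics in the sense of Section 1.2, and the decoding problem for all regular ones. Every one of them is tractable at Markov order zero. At order two the inner problem remains tractable only for metrics affine in the true positives, unless P = NP. The Jaccard index is hard already at order one.

Three cases remain open: general metrics at order one, problem (1) for irregular metrics, and utilities that are not rational. Our lower bounds are worst-case statements and use finely tuned near-ties.

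The closest hardness result is that of Chierichetti et al. (2010). They give an approximation scheme for the Jaccard median of an explicit list of sets and rule out a fully polynomial one. Representing an arbitrary list takes an unbounded number of states, so their result does not address Markov models of fixed order. The hardness of the most probable string (Casacuberta and de la Higuera, 2000) likewise uses automata of unbounded size. Zhang (2026) separates the Jaccard index from the F-score by the dimension of convex surrogates, which does not bound decoding time.

Approximating a utility by exponentials and then rounding is due to Li and Deshpande (2019). For sums of independent weights and $R$ exponentials with polynomially bounded coefficients, their running time is $(n/\varepsilon)^{O(R)}$. Section 4 extends the idea to dependent labels, and its rounding in proportion to the number of ones removes $R$ from the exponent of $n$. Lemma 3 below is a uniform version of a special case of Kronecker's theorem on Hankel matrices of finite rank.

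## Appendix A Proof of the Lower Bounds in Theorem 1

### A.1 Two Lemmas

Consider a 3-CNF formula with $k/2$ variables and clauses in total. By the sparsification lemma (Impagliazzo et al., 2001), ETH implies that for some $\delta_0>0$ satisfiability cannot be decided in time $O(2^{\delta_0k})$.

**Lemma 2.** *Given the formula and $1\le R\le k$, one can compute in polynomial time vectors $v_1,\dots,v_k,t\in\{0,\dots,2^L\}^R$ such that the formula is satisfiable if and only if some subset of the $v_j$ sums to $t$. Here $L=O(k/R)$, with an absolute constant.*

*Proof.* The textbook reduction to subset sum (Cormen et al., 2009, §34.5.5) produces $k$ numbers and a target, each with $k/2$ decimal digits. No subset sum causes a carry. Cut the digits into $R$ groups of equal length, padding with zeros. □

Let $U$ have type II or III. For hypotheses with $m$ ones, write the utility in terms of the false positives $a$ and the false negatives $w$, and take its second difference:
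$$V(a,w)=U(m-a,\,a,\,w,\,n-m-w),$$
$$G(a,w)=V(a+2,w+2)-2V(a+1,w+1)+V(a,w).$$
Raising both $a$ and $w$ by one lowers $A$ by one and preserves $T$.

As a rational function, $G$ is nonzero, and for type III it is not a polynomial in $a,w$. To see this, suppose $G$ is a polynomial. Choose a polynomial $Q$ with the same second difference, taking $Q=0$ if $G=0$. Since periodic rational functions are constant, $U-Q$ is affine in $A$. Hence $U''=Q''$.

For a word $\omega\in\{0,1\}^\ell$ and $0\le\tau\le\ell$, let $a_\tau$ and $w_\tau$ count the ones and the zeros among its first $\tau$ letters. Given an integer $w^*\ge1$, define the symmetric matrix
$$H(\tau,\tau')=G(a_\tau+a_{\tau'},\ w^*+w_\tau+w_{\tau'}).$$

**Lemma 3.** *Let $r=1$, or let $U$ have type III and $r$ be arbitrary. There is an odd $\ell=\ell(U,r)$ with the following property. For all $w^*\ge1$, $m_0\ge5\ell$ and $n_0\ge m_0+w^*+6\ell$, some $m\in[m_0,m_0+\ell]$, $n\in[n_0,n_0+\ell]$ and $\omega\in\{0,1\}^\ell$ give $\operatorname{rank}H\ge r$.*

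*Proof.* Write $G=G_1/G_2$ with coprime polynomials in $a,w,m,n$. All entries used below involve only confusion vectors with four positive counts, so this formula is valid for them. Recall that a nonzero polynomial of degree less than $\kappa$ cannot vanish on a product of sets of size $\kappa$.

For $r=1$, this gives $m,n$ and bounded $i,j\ge1$ with $G_1(2i,w^*+2j,m,n)\ne0$. Any $\omega$ beginning with $1^i0^j$ then yields a nonzero diagonal entry.

For type III, $G_2$ involves $w$ or $a$. Suppose it involves $w$. Let $\Psi(a,m,n)$ be the product of the leading coefficients and the resultant of $G_1$ and $G_2$ with respect to $w$. It is a nonzero polynomial, so we can choose $m,n$ and a bounded $j\ge1$ with $\Psi(2j,m,n)\neq0$. Then $g(X)=G(2j,w^*+X)$ is a rational function of bounded degree that has a complex pole. For $\omega=1^j0^{\ell-j}$ we get
$$H(j+i,\,j+i')=g(i+i')\qquad(1\le i,i'\le\ell-j).$$
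If $G_2$ involves $a$ instead, the same argument applies with $\omega=0^j1^{\ell-j}$ and $g(X)=G(X,w^*+2j)$.

Suppose the first $r$ rows of this submatrix are dependent. Then a nontrivial combination $\sum_{i\le r}c_i\,g(X+i)$ vanishes at $\ell-j$ points. For large $\ell$ it must vanish identically. Let $i$ be the least index with $c_i\ne0$, and let $\zeta$ be a pole of $g$ with largest real part. Exactly one term of the combination has a pole at $\zeta-i$, which is a contradiction. □

### A.2 The Model

Fix $R$, with $R=1$ for type II. Constants may now depend on $R$, except in $L=O(k/R)$.

Apply Lemma 3 with $r=2R-1$ and $w^*=k(\ell+2)-1$. Take $m_0$ and $n_0-m_0$ polynomial in $k$ and at least a large constant multiple of $k$. Suitable $m,n,\omega$ are found by trying constantly many choices.

The matrix $H$ has constant size, and its entries are ratios of integers of magnitude $n^{O(1)}$. Symmetric Gaussian elimination produces at least $2R-1$ nonzero diagonal entries, of which $R$ share a sign. After scaling, we obtain integer vectors $\phi_1,\dots,\phi_R$ of magnitude $n^{O(1)}$ and a sign $\sigma$ such that
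$$\phi_i^\top H\phi_j=0\quad(i\ne j),\qquad \sigma\,\phi_i^\top H\phi_i=-\gamma_i\le-1 .$$

Put $u_{2j-1}=v_j$ and $u_{2j}=0$. Call $s\in\{0,1\}^{2k}$ a *solution* if $\sum_b s_b=k$ and $\sum_bs_bu_b=t$. Solutions exist exactly when the formula is satisfiable, and in that case there is one with $s_{2j-1}+s_{2j}=1$ for all $j$. Define
$$x_b=\sum_iu_{b,i}\phi_i,\qquad X=1+\max_b\|x_b\|_\infty,$$
$$\pi(0)=24\ell K^2X,\qquad\pi(\tau)=2X\quad(1\le\tau\le\ell).$$

The label sequence starts with two *carrier* positions, followed by $2k$ blocks. A block has $\ell+1$ *payload* positions with default value $1\omega$, each followed by a carrier. Its first payload position is called *free*. After the blocks come deterministic ones and zeros. Their numbers are chosen so that the length is $n$, and so that the deterministic ones and the ones in the copies of $\omega$ number $m-k$ in total. Call these $m-k$ positions *firm*.

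The process carries a sign $h$, initially uniform. Block $b$, entered with sign $h$, *fails with length* $\tau\in\{0,\dots,\ell\}$ with probability
$$\eta\,\big(\pi(\tau)+h\,x_b(\tau)\big)+\eta^2\lambda_b\mathbf 1\{\tau=0\}.\tag{6}$$
The numbers $\lambda_b$ and the small number $\eta>0$ are chosen below. A failure complements the first $\tau+1$ payload positions and replaces $h$ by $\sigma h$. Otherwise the payload has its default value and $h$ is unchanged.

The carriers of a block read $1010\cdots$ if the updated sign is $+1$, and $0101\cdots$ otherwise. The two initial carriers display the initial sign in the same way. Exactly $1+k(\ell+1)$ carriers equal one in every outcome.

This is a Markov model of order two:

- A carrier within a block is determined by the preceding carrier and the preceding payload position.
- A free position depends only on the sign, which the preceding carrier shows.
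- For any other payload position, the preceding payload position shows whether a failure is in progress. If it is, the preceding carrier determines the sign with which the block was entered, and hence the probability that the failure continues.

For $s$ with $\sum s_b=k$, let $z(s)\in S_m$ be one at the firm positions, $s_b$ at the free position of block $b$, and zero elsewhere. Call these hypotheses *canonical*.

### A.3 The Value of Canonical Hypotheses

If the blocks in a set $\mathcal F$ fail, with lengths $\tau_b$, the utility of $z(s)$ is
$$V\Big(\sum_{b\in \mathcal F}(s_b+a_{\tau_b}),\ \ w^*+2-|\mathcal F|+\sum_{b\in \mathcal F}(s_b+w_{\tau_b})\Big).\tag{7}$$
Expand $f(z(s))$ as a polynomial in $\eta$. The contribution of $\mathcal F$ is divisible by $\eta^{|\mathcal F|}$.

- The empty set contributes a quantity independent of $s$.
- A set $\{b\}$ contributes an affine function of $s_b$. At order $\eta$ the term $hx_b$ averages to zero, so this function is the same for all $b$. Its sum over $b$ is constant because $\sum s_b=k$.
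- For a set $\{b,b'\}$, the probability of lengths $\tau,\tau'$ at order $\eta^2$ is $\pi(\tau)\pi(\tau')+\sigma x_b(\tau)x_{b'}(\tau')$. The coefficient of $s_bs_{b'}$ in (7) is $H(\tau,\tau')$.

So the coefficient of $\eta^2$ is an affine function of $s$ plus
$$\sum_{b<b'}s_bs_{b'}\Big(\pi^\top H\pi-\sum_i\gamma_iu_{b,i}u_{b',i}\Big).$$
The terms $\pi^\top H\pi$ sum to a constant.

At this order, the only nonconstant effect of $\lambda_b$ is to add $\lambda_bs_b\big(V(1,w^*+2)-V(0,w^*+1)\big)$. The last factor has magnitude at least $1/K$. We can therefore choose the $\lambda_b$, independently of $\eta$ and of magnitude at most $4^Ln^{O(1)}$, so that
$$f(z(s))=\text{const}-\frac{\eta^2}{2}\sum_i\gamma_i\Big(\sum_bs_bu_{b,i}-t_i\Big)^2+(\text{terms of degree}\ge3\text{ in }\eta).\tag{8}$$

Let $\Lambda\le4^Ln^{O(1)}$ be an integer bounding $|\lambda_b|+\sum_\tau(\pi(\tau)+|x_b(\tau)|)$ for all $b$. The coefficients of $f(z(s))$ are dominated in absolute value by those of $K(1+2\Lambda\eta+2\Lambda\eta^2)^{2k}$. At $\eta=1/(8k\Lambda)$ this polynomial is at most $3K$. So for smaller $\eta$, the remainder in (8) has magnitude at most $3K(8k\Lambda\eta)^3$. Set
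$$\eta=\frac1{24K^2(8k\Lambda)^3}.$$
Then (6) defines valid probabilities, and the remainder is at most $\eta^2/8$. Every solution beats every canonical non-solution by at least $\eta^2/4$.

### A.4 Other Hypotheses

Let $p_i=\Pr(y_i=0)$. Divide the positions into three classes, in this order:

1. firm positions, where $p_i\le3\ell X\eta$;
2. free positions, where $12\ell K^2X\eta\le p_i\le\Lambda\eta$;
3. all other positions, where $p_i\ge1/2-2k\Lambda\eta\ge1/4$.

Thus $p_j\ge4K^2p_i$ whenever $j$ lies in a later class than $i$.

A noncanonical $z\in S_m$ has such a pair with $z_i=0$ and $z_j=1$. Exchanging these two bits changes $A$ by $y_i-y_j$ and preserves $P$ and $T$. It therefore gains at least
$$\frac{p_j-p_i}{K}-Kp_i\ \ge\ \frac{p_j}{2K}\ \ge\ \eta .$$

Put $\varepsilon=\eta^2/8$. Every $\varepsilon$-optimal member of $S_m$ is canonical, and it encodes a solution if one exists. The construction takes polynomial time, so $R=1$ proves NP-hardness.

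For type III, $R$ is arbitrary and $1/\varepsilon\le2^{12L}k^{O(1)}$. A scheme running in time $(\text{input size}/\varepsilon)^c$ would decide the formula in time $2^{O(ck/R)}k^{O(1)}$, where the first constant is absolute. For large enough $R$ this contradicts ETH. □

## Appendix B Proof of Theorem 2

Take $\rho$ from condition (c). We may assume it is rational, because the condition is open. Carry out Appendix A with $n_0=Ck^3$ and $m_0=\lfloor\rho n_0\rfloor$, for a large constant $C$. Extend the notation $z(s)$ to all $s\in\{0,1\}^{2k}$. Call $z(s)$ *paired* if $s_{2j-1}+s_{2j}=1$ for all $j$.

We construct a second model on the same positions, under which exactly the paired hypotheses are optimal. Firm positions are surely one, and all other non-free positions are surely zero. Write $y_b$ for the free label of block $b$. The pairs $(y_{2j-1},y_{2j})$ are independent, each label has mean $p$, and each pair has covariance $\kappa$. Two states suffice to remember the first label of a pair. By symmetry, all paired hypotheses have the same value.

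Let $M=n-2k$ and $c^0=(m-k,0,0,n-m-k)$. Then $c^0/M$ is within $O(k/M)$ of $(\rho,0,0,1-\rho)$. Let $g$ and $\mathcal H$ be the gradient and Hessian of $U$ at $c^0/M$. Put
$$e(p)=(p,\,1-p,\,-p,\,p-1),\qquad\Delta=e(1)-e(0).$$
Switching on a bit of the hypothesis at a position with label $y$ adds $e(y)$ to the confusion vector.

By (c), $g\cdot e(1)>0>g\cdot e(0)$. Hence $g\cdot e(p)=(p-p_0)\,g\cdot\Delta$ for some $p_0$ bounded away from $0$ and $1$.

By (b), the second derivative along the tangent of a level curve is nonpositive at interior points. Passing to the limit gives $e(p_0)^\top\mathcal He(p_0)\le0$.

Finally, $\Delta^\top\mathcal H\Delta=U''$ is bounded away from zero. Let $\kappa$ be a small rational constant of the opposite sign. The pair distribution then exists for $p$ near $p_0$.

The confusion vector of $z(s)$ is $c^0+S$, where $S=\sum_b\big((0,0,y_b,1-y_b)+s_be(y_b)\big)$. Homogeneity and Taylor's theorem give
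$$M^2U(c^0+S)=M^2U(c^0)+M\,g\cdot S+\tfrac12S^\top\mathcal HS+O(k^3/M).$$
In the expectation of the polynomial part, the coefficient of $s_bs_{b'}$ is
$$e(p)^\top\mathcal He(p)+\operatorname{Cov}(y_b,y_{b'})\,\Delta^\top\mathcal H\Delta .$$
All linear coefficients are equal by symmetry. Up to a constant and an error $O(k^3/M)$, the expectation of $M^2U$ is therefore
$$\begin{aligned}&\big(M(p-p_0)\,g\cdot\Delta+\mu(p)\big)\sum_bs_b+\tfrac12e(p)^\top\mathcal He(p)\Big(\sum_bs_b-k\Big)^2\\&\qquad+\tfrac{\kappa}{2}\,\Delta^\top\mathcal H\Delta\sum_j(s_{2j-1}+s_{2j}-1)^2,\end{aligned}$$
where $\mu$ is a quadratic polynomial with coefficients $O(k)$.

Choose $p=p_0-\mu(p_0)/(M\,g\cdot\Delta)=p_0+O(k/M)$. The first term is then $O(k^3/M)$. The second is at most $O(k^3/M)$ and vanishes on paired hypotheses. The third vanishes on paired hypotheses and is otherwise at most a negative constant. For large $C$, every unpaired $z(s)$ therefore loses $\Omega(1/n^2)$.

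Any other hypothesis errs at a deterministic position. By (a), such errors can be corrected one at a time without loss. The last correction takes place within distance $O(k)$ of $c^0$, so by (c) it gains $\Omega(1/n)$. Thus the paired hypotheses beat all others by a gap $\delta=\Omega(1/n^2)$.

Now mix the two models, giving weight $\delta/(8K)$ to the model of Appendix A. The mixture has $4+2$ states. Paired hypotheses still beat all others by at least $\delta/4$. Among paired hypotheses, the objective is a constant plus $\delta/(8K)$ times the objective of Appendix A. A satisfiable formula has a paired solution. Both lower bounds follow, with $\varepsilon$ reduced by a polynomial factor. □

## Appendix C Proof of the Lower Bound in Theorem 3

Apply Lemma 2, append the vector $\sum_jv_j-2t$, and let $k$ denote the new number of vectors. The formula is satisfiable if and only if $\sum_bs_bv_b=0$ for some $s\in\{\pm1\}^k$. In this appendix $R$ may grow with $k$, and all constants are absolute.

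### C.1 The Model

Put
$$r=\lceil\sqrt R\,\rceil,\qquad M=100k^4+2k(R+1),$$
$$w_0=M,\qquad w_{i+1}=\lceil(1+1/r)(w_i+M)\rceil\quad(0\le i<R).$$
Let $\omega=0^{w_0}1\,0^{w_1-w_0}1\cdots0^{w_R-w_{R-1}}1$. For $0\le i\le R$ and $e\in\{0,1\}$, let $\tau=(i,e)$ denote the prefix of $\omega$ with $w_i$ zeros and $i+e$ ones.

There are $k$ independent blocks. The default value of a block is the reversal of $\omega$, then two *free* positions $00$, then $\omega$. Append deterministic ones until the default sequence has $M$ ones. The length is
$$n=M+2k(w_R+1)\le2^{O(r)}k^{O(1)}.$$

Put $p=\frac12-\frac k{4M}$ and $\pi=1/(64k(R+1)n^2)$. Given a vector $x_b$ with $\|x_b\|_\infty\le\pi$, block $b$ deviates from its default as follows. Prefixes are read outward from the free positions.

| Complemented positions | Probability |
|---|---|
| none | $1-2p$ |
| left free position only | $p-2(R+1)\pi$ |
| right free position only | $p-2(R+1)\pi$ |
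| left free position and prefix $\tau$ on the left | $\pi+x_b(\tau)$ |
| right free position and prefix $\tau$ on the right | $\pi-x_b(\tau)$ |

Call the outcomes in the last two rows *excursions*.

Consider a position in the left half of a block. If it is not complemented, no earlier position of the block is. If it is complemented, all later positions of the block are determined. The right half is symmetric. So past and future are always conditionally independent given the present label, and the model has order one.

### C.2 Canonical Hypotheses

Call $z$ *canonical* if it equals the default at the non-free positions and selects exactly one free position in each block.

First set $\pi$ and all $x_b$ to zero, so that the non-free labels are deterministic. Errors at these positions can be removed by switching on the missing ones and then switching off the surplus ones. Each step gains at least $1/n^2$.

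Now suppose $z$ has no such errors and selects $c_b\in\{0,1,2\}$ free positions in block $b$. Among the free positions, let $E$ count the errors and let $W$ count the positions where $z$ or $y$ is one. Both are at most $2k$, and $J=1-E/(M+W)$. Hence
$$\big|M^2J-(M^2-ME+EW)\big|\le8k^3/M.$$
Block $b$ has $2p+c_b(1-2p)$ expected errors, so $M\,\mathrm E[E]=\text{const}+\frac k2\sum_b c_b$.

At $p=\frac12$, the contributions of block $b$ to $E$ and $W$ have means $1$ and $1+c_b/2$. Their covariance is $\frac12$ if $c_b=1$ and zero otherwise. So at $p=\frac12$,
$$\mathrm E[EW]=k^2+\tfrac k2\sum_bc_b+\tfrac12\,\#\{b:c_b=1\}.$$
Passing to the actual $p$ changes the distribution by at most $k^2/(2M)$ in total variation, and hence changes this expectation by at most $2k^4/M$.

The terms in $\sum c_b$ cancel. Thus $M^2f(z)$ is within $0.1$ of $\text{const}+\frac12\#\{b:c_b=1\}$, and canonical hypotheses beat all others by at least $1/(4n^2)$.

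In the actual model, the probability of any excursion is at most $4k(R+1)\pi=1/(16n^2)$. A gap of $1/(8n^2)$ therefore remains.

### C.3 The Interaction Between Blocks

Let $z(s)$ be the canonical hypothesis that selects the left free position of block $b$ if $s_b=1$, and the right one if $s_b=-1$. Let $F(x_1,\dots,x_k)$ be the value of the hypothesis that always selects the left. Reflecting a block negates $x_b$, so
$$f(z(s))=F(s_1x_1,\dots,s_kx_k).$$
The function $F$ is symmetric and is affine in each argument. Hence
$$F=F_0+\sum_b\lambda(x_b)+\sum_{b<b'}H(x_b,x_{b'})+\text{remainder},\tag{9}$$
for a linear form $\lambda$ and a symmetric bilinear form $H$. The vector $x_b$ perturbs the distribution of its block by a signed measure of norm $2\|x_b\|_1$, and $0\le J\le1$. So if $\xi=2\sum_b\|x_b\|_1\le1$, the remainder has magnitude at most $\sum_{j\ge3}\xi^j/j!\le\xi^3$.

To compute $H$, fix two blocks and let the others be random with $x=0$. Let $A_0$ and $W_0$ be the sizes of the intersection and the union of $z$ and $y$ when the two fixed blocks complement only their left free positions. Left excursions $(i,e)$ and $(i',e')$ change these to
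$$\tilde A=A_0-i-i'-e-e',\qquad \tilde W=W_0+w_i+w_{i'}.$$
Moving an excursion from the left to the right lowers the intersection by one and raises the union by one. Therefore
$$H\big((i,e),(i',e')\big)=\mathrm E\Big[\frac{\tilde A}{\tilde W}-2\,\frac{\tilde A-1}{\tilde W+1}+\frac{\tilde A-2}{\tilde W+2}\Big]=B_{ii'}-(e+e')\,C_{ii'},\tag{10}$$
where $B$ is symmetric, $|B_{ii'}|\le2$, and
$$C_{ii'}=\mathrm E\Big[\frac2{\tilde W(\tilde W+1)(\tilde W+2)}\Big].$$
Forward passes compute $B$, $C$ and $\lambda$ exactly in time $n^{O(1)}$.

**Lemma 4.** *The least eigenvalue of $C$ is at least $2^{-O(r)}n^{-O(1)}$.*

*Proof.* Condition on $W_0$ and put $Y_i=w_i+W_0/2$. The conditional matrix is twice the entrywise product of the three Cauchy matrices $\big(1/(Y_i+Y_{i'}+j)\big)_{i,i'}$ for $j=0,1,2$. Each is positive semidefinite, and by the Schur product theorem so is their entrywise product.

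It therefore suffices to bound the conditional matrix when the other blocks have no excursion, an event of probability at least $\frac12$. In that case $W_0\le2M$. So $Y_i\le n$, and $Y_{i+1}/Y_i\ge1+1/r\ge e^{1/(2r)}$.

Let $Z$ be the Cauchy matrix with $j=0$. Cauchy's inversion formula gives
$$(Z^{-1})_{ii}=2Y_i\prod_{i'\ne i}\Big(\frac{Y_i+Y_{i'}}{Y_i-Y_{i'}}\Big)^2\le2n\prod_{l\ge1}\coth^4\frac l{4r}\le2n\exp\Big(16r\int_0^\infty\ln\coth u\,du\Big).$$
The integral is finite. Bounding the largest eigenvalue of $Z^{-1}$ by its trace yields $Z\succeq\mu I$ with $\mu=2^{-O(r)}/n$.

Let $Z'$ be the entrywise product of the other two Cauchy matrices. The Schur product theorem, applied to $Z-\mu I$ and $Z'$, gives $Z\circ Z'\succeq\mu\operatorname{diag}(Z')$. The diagonal entries of $Z'$ are at least $(2n+2)^{-2}$. □

For $\alpha\in\mathbb Q^{R+1}$, put $\beta=\frac12C^{-1}(B+I)\alpha$. Define $x=\Phi\alpha$ by $x(i,1)=\beta_i$ and $x(i,0)=\alpha_i-\beta_i$. By (10),
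$$H(\Phi\alpha,\Phi\alpha')=\alpha^\top B\alpha'-\beta^\top C\alpha'-\alpha^\top C\beta'=-\alpha\cdot\alpha'.\tag{11}$$
By Lemma 4, the linear map $\Phi$ has norm at most $2^{O(r)}k^{O(1)}$.

### C.4 Completing the Reduction

Choose a coordinate at which the linear form $\lambda\circ\Phi$ has a coefficient of largest magnitude. Extend each $v\in\mathbb Q^R$ to $\tilde v\in\mathbb Q^{R+1}$ by inserting at that coordinate the value that makes $\lambda(\Phi\tilde v)=0$. If the form vanishes, insert zero. The map $v\mapsto\tilde v$ is linear, with $\|\tilde v\|_2\ge\|v\|_2$ and $\|\tilde v\|_1\le2\|v\|_1$.

Set
$$\Lambda=1+2\sum_b\|\Phi\tilde v_b\|_1,\qquad\delta=\frac{\pi}{8\Lambda^3},\qquad x_b=\delta\,\Phi\tilde v_b.$$
Then $\|x_b\|_\infty\le\pi$, and the remainder in (9) is at most $(\delta\Lambda)^3\le\delta^2/8$. By (9) and (11), $f(z(s))$ is within $\delta^2/8$ of
$$\text{const}-\frac{\delta^2}2\Big\|\sum_bs_b\tilde v_b\Big\|_2^2 .$$
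The squared norm is zero if $\sum s_bv_b=0$, and is at least one otherwise.

Put $\varepsilon=\delta^2/8<1/(8n^2)$. Every $\varepsilon$-optimal hypothesis is canonical, and it encodes a zero signed sum if one exists. All canonical hypotheses have $M+k$ ones, so this holds for (2) with $m=M+k$ as well as for (1).

The construction takes time polynomial in $n$, and
$$n\le2^{O(\sqrt R)}k^{O(1)},\qquad1/\varepsilon\le2^{O(\sqrt R+k/R)}k^{O(1)}.$$
Taking $R=1$ proves NP-hardness. Taking $R=\Theta(k^{2/3})$ bounds the construction time, the input size and $1/\varepsilon$ by $2^{O(k^{1/3})}$. A decoder running in time $n^{O(1)}2^{o(\log^3(1/\varepsilon))}$ would then decide the formula in time $2^{o(k)}$, contradicting ETH. □
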